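# Full and Sparse Attention Layers Are Not Interchangeable

Claude

*Autonomous unpublished manuscript*

### (Or: How Many Full-Attention Layers Does a Hybrid LLM Need?)

**Abstract.** Long-context LLMs mix a few full-attention layers with many dynamic Top-$k$ layers, and often share one Top-$k$ index among several layers. Ding recently proved a lower bound for networks made only of sparse layers, and asked how many full layers a hybrid needs and what index reuse costs. We answer both questions for causal Transformers, unconditionally and in the average case.

For every constant $R$, we give a function of $n$ random bits that $R$ full layers of constant dimension compute exactly. A hybrid of width $n^{o(1)}$ with $R-1$ full layers and **any constant number** of sparse layers has accuracy at most $\frac12+2^{-n^{\Omega(1)}}$, even when $k$ and the length of its chain of thought are a small power of $n$. In a range of larger $k$, we determine exactly which layer schedules compute this function. Conversely, $s$ sparse layers solve a task that defeats $s-1$ sparse layers helped by any prescribed constant number of full layers and polynomially many index-reuse layers.

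The main proof replaces switching by polynomial approximation. It combines this with a Cauchy–Schwarz step that duplicates the end of the context and removes one full layer.

## 1 Introduction

Dynamic Top-$k$ attention, as used in DeepSeek-V3.2 [8], lets each token read only the $k$ earlier tokens that an indexer ranks highest. Designers often combine it with other layers. Some keep a minority of full-attention layers. Others save more by computing an index once and reusing it in later layers [2].

Ding [10] formalized multi-layer Top-$k$ attention and proved that it needs about $1+\log_k n$ layers for Andreev's function, which two full layers compute. However, one full layer followed by one sparse layer also computes that function. The result therefore leaves open the possibility that a single full layer supplies everything sparse attention lacks. Ding lists the number of necessary full layers and the cost of index reuse among his open problems. They are two sides of one question:

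> *Can a hybrid Transformer make up for one missing layer of either kind by adding many layers of the other kind?*

**Beyond switching arguments.** A full layer computes parities, which survive random restrictions, so the switching argument of [10] stops at the first full layer. The communication method of Chen, Peng and Wu [7] handles many full layers, but it charges one round for a layer of either kind. We need an argument in which full layers are counted and sparse layers are nearly free.

### 1.1 Our Contributions

- **A hierarchy in the number of full layers (Theorem 2.5).** A parity tree of height $R$ is computed by $R$ full layers. Take a hybrid of width $n^{o(1)}$ with only $R-1$ full layers, and at most $t$ sparse layers in each gap. Its advantage is exponentially small unless $k^{2^t-1}\ge n^{1/R-o(1)}$. The sparse layers may use arbitrary pairwise scores and arbitrary updates, as in [10].

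- **An exact description of successful schedules (Corollary 2.6).** Suppose $n^{1/(2R)}\le k\le n^{1/R-\Omega(1)}$. A softmax hybrid can compute this function if and only if its number of full layers, plus its number of disjoint pairs of adjacent sparse layers, is at least $R$.

- **A tight price for the second full layer (Theorem 2.7).** When $R=2$ and only one full layer is available, $\Theta(\log_k n)$ layers are necessary and sufficient.

- **A hierarchy in the number of indexing layers (Theorem 2.9).** A fresh Top-$k$ index cannot be replaced by a bounded number of full layers together with polynomially many reuse layers. Consequently, hybrids are ordered coordinatewise by their two layer counts (Corollary 2.10).

### 1.2 Implications for Hybrid Design

The parity tree models repeated aggregation, in which summaries of one part of the context are filtered by a later part and summarized again. For any fixed ratio of sparse to full layers in a periodic schedule, and $k$ a sufficiently small power of $n$, the number of stages the network can perform is exactly its number of full layers.

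Our second task models repeated retrieval by rank. There, the number of stages is limited by the number of layers that compute a fresh index.

These are asymptotic statements about representation. They make no claim about the benchmark performance of trained models.

### 1.3 Related Work

**Sparse attention.** The closest work is [10]. It allows bidirectional attention but no full layers, and it bounds the advantage by an inverse polynomial. Sufficiently deep Top-$k$ networks can approximate full-attention networks [9], so some limit on resources is necessary.

**Depth and hybrid architectures.** Chen, Peng and Wu [7] proved the first unconditional lower bounds for multi-layer causal Transformers. We adopt their idea of dividing the context into blocks of rapidly decreasing size. As in their work, causality is what avoids the $\mathsf{TC}^0$ barrier.

Ye et al. [16] extended their method to hybrids of full and *linear* attention. The sparse-attention bound in that paper concerns a single layer. Eitan, Yehudai and Maron [11] treat a block with one full layer whose top entries are reused by later layers. Yu et al. [17] show that a single softmax attention layer cannot efficiently retrieve the $k$-th largest value.

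**Complexity theory.** Section 3.2 identifies the classical tools we use.

## 2 Formal Model and Main Results

### 2.1 Hybrid Transformers

Logarithms are base two.

**Definition 2.1 (Hybrid Transformer).** Fix a length $n$, a budget $k$, a number of indexers $H$, and a state space $\mathcal H=\{0,1\}^B$. Put
$$b=B+\lceil\log n\rceil+2.$$
Position $p$ starts in a state $\mathrm{Emb}_p(z_p)$. Each layer maps states $(h_p)$ to states $(h'_p)$ and has one of three types. All maps below are arbitrary and may depend on the layer.

1. **Sparse.** Each of the $H$ indexers assigns its own real score $\phi_{p,j}(h_p,h_j)$ to every $j\le p$. It selects the best $\min(k,p)$ positions, with ties going to the earlier position. If $S_p$ is the union of the selections, then
$$h'_p=\psi_p\big(h_p,\{(j,h_j):j\in S_p\}\big).$$
2. **Reuse.** The update has the same form, but $S_p$ is copied from the most recent sparse layer.
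3. **Full.** For some monoid operation $*$ on $\mathcal H$,
$$h'_p=\psi_p\big(h_p,\ v_{p,1}(h_p,h_1)*\cdots*v_{p,p}(h_p,h_p)\big).\tag{1}$$

The output is a function of the final state of the last position. With a *chain of thought of length $T$*, the network first appends $T$ tokens, each a function of the final state of the preceding position.

A layer is **summable** if it is full, or if it is sparse with one indexer and its update has the form (1) with the product restricted to $S_p$.

**Remark 2.2 (Relation to deployed architectures).**

- Sparse layers are the causal layers of [10], with a particular tie-breaking order.
- Equation (1) covers finite-precision multi-head softmax attention: the monoid adds the numerators and denominators of all heads. Here $B$ bounds both the state and these accumulators. Softmax over a single Top-$k$ selection is summable under the same convention.
- A reuse layer can be simulated by a sparse layer if each token also retains the state on which the index was computed. Thus Theorems 2.5 and 2.7 cover reuse layers, counted as sparse, after doubling $B$.

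### 2.2 Parity Trees and the Main Separation

**Definition 2.3 (Parity tree).** Take a complete $\Lambda$-ary tree of height $R$, with $\Lambda\ge2$. Let $V_i$ be its nodes at height $i$, and put $N_i=|V_i|=\Lambda^{R-i}$. Each node $v$ occupies one position and holds one bit $z_v$. The input lists $V_0,V_1,\dots,V_R$ in this order, with siblings adjacent, so $\Lambda^R<n<2\Lambda^R$.

Set $\mathrm{val}(v)=z_v$ for leaves, and otherwise
$$\mathrm{val}(v)=z_v\cdot\bigoplus_{u\text{ child of }v}\mathrm{val}(u).$$
The function is $\mathrm{PT}_{R,\Lambda}(z)=\bigoplus_{v\in V_{R-1}}\mathrm{val}(v)$. It ignores the bit at the root.

**Proposition 2.4 (Upper bounds).** Let $k\ge2$. The function $\mathrm{PT}_{R,\Lambda}$ is computed exactly by $R$ consecutive stages. Each stage can be either one full layer or $\lceil\log_k\Lambda\rceil$ summable sparse layers. Every layer has one dot-product softmax head, constant dimension and $O(\log n)$-bit precision.

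The upper bounds are proved in Appendix A.

**Theorem 2.5 (Full-layer hierarchy).** There is an absolute constant $C$ with the following property. Let $R,t\ge1$ and $T\ge0$. Put
$$\Gamma=(Hk)^{2^t-1}\,\big(C\,4^R\,b^2\big)^{2^t},$$
and suppose that $\Lambda\ge(T+4)\Gamma$. Let $g$ be a hybrid with a chain of thought of length $T$. Suppose that it consists of at most $R-1$ summable layers, with at most $t$ arbitrary sparse layers before the first, between any two, and after the last. Then, for uniformly random $z$,
$$\Pr\big[g(z)=\mathrm{PT}_{R,\Lambda}(z)\big]\le\tfrac12+2^{-\Lambda/\Gamma}.$$

Define the *reach* of a schedule of full and sparse layers to be its number of full layers plus $\sum\lfloor a/2\rfloor$, where $a$ ranges over the lengths of its maximal sparse runs.

**Corollary 2.6.** Let $R$ and $H$ be constants, and let $B=n^{o(1)}$.

(a) *One missing full layer.* Fix $t\ge1$, and let $k,T\le n^{1/(R2^{t+1})}$. With $R-1$ full layers and at most $t$ sparse layers per gap, the accuracy on $\mathrm{PT}_{R,\Lambda}$ is at most $\frac12+2^{-n^{\Omega(1)}}$.

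(b) *Exact trade-off.* Let $\sqrt\Lambda\le k\le\Lambda^{1-\delta}$ for a constant $\delta>0$. Let all layers be summable, and let $T=0$. Every schedule of reach at least $R$ can compute $\mathrm{PT}_{R,\Lambda}$ exactly with $B=O(\log n)$. Every other schedule has accuracy at most $\frac12+2^{-n^{\Omega(1)}}$. In particular, with $r\le R$ full layers the optimal depth is exactly $2R-r$.

*Proof.* In (a), $(T+4)\Gamma\le\Lambda^{1/2+o(1)}$, so Theorem 2.5 applies. The upper bound in (b) is Proposition 2.4. For the lower bound, mark all full layers and every second layer of each sparse run. The number of marked layers is the reach. Apply Theorem 2.5 with $t=1$, using the marked layers as its summable layers. ∎

For polylogarithmic $k$ and $B$, Theorem 2.5 prices a missing full layer at $(1-o(1))\log\log n$ or more sparse layers. The upper bound is $O(\log_k n)$. We close this gap for $R=2$ and leave it open for $R\ge3$.

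**Theorem 2.7 (Price of the second full layer).** There is an absolute constant $C'$ such that the following holds for all large $\Lambda$. Suppose a hybrid with one full layer, at most $t\ge1$ sparse layers on each side of it, and no chain of thought computes $\mathrm{PT}_{2,\Lambda}$ with accuracy at least $0.999$. Then
$$(C'Hkb)^{t+1}\ge\Lambda^{1/4}.$$
Hence the optimal depth with one full layer is $\Theta(\log_k n)$ when $Hb\le k^{O(1)}$, $k\le n$, and $B$ is large enough for Proposition 2.4.

### 2.3 Multi-Hop Selection and Index Reuse

**Definition 2.8 (Multi-hop selection).** Fix $s$, $k$ and lengths $M_1,\dots,M_s\le k$. *Stage $i$* has $U_i=k^{3(i-1)}$ lists, each with $M_i$ records. A record is one token holding a key in $[k^3]$ and a label. The label lies in $[U_{i+1}]$ if $i<s$, and is a bit if $i=s$.

The input consists of at least $k$ blank tokens, then stages $s,s-1,\dots,1$, then one query token $(r_1,\dots,r_s)\in\prod_i[M_i]$. Within a stage, the first records of all lists come first, then the second records, and so on. Adding blanks gives any length $n\ge k^{3s}$.

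Start with $u_1=1$. Let $u_{i+1}$ be the label of the record with the $r_i$-th smallest key in list $u_i$ of stage $i$, breaking ties by position. The answer is $u_{s+1}$. All keys, labels and ranks are independent and uniform.

**Theorem 2.9 (Indexing-layer hierarchy).** For all $s\ge1$ and $D\ge0$ there is $c>0$ such that, for all large $k$, some choice of $M_1,\dots,M_s$ has the following properties for every $n\ge k^{3s}$.

(a) The task is solved exactly by $s$ sparse layers, each with one dot-product indexer, one softmax head, constant dimension and $O(\log n)$-bit precision.

(b) Consider a hybrid of depth $L$ with no chain of thought. Suppose it has at most $s-1$ sparse layers and at most $D$ full layers, all other layers being reuse layers. If $LHb\le k^c$, its accuracy is at most $\frac12+k^{-c}$.

**Corollary 2.10 (Two independent resources).** Fix $D$, and let $k=\lfloor n^\alpha\rfloor$ for a sufficiently small constant $\alpha>0$. Let $\mathcal C(r,s)$ be the class of function families on $O(\log n)$-bit tokens computed with at most $r$ full layers and $s$ sparse layers, where $H=O(1)$ and $B=\mathrm{polylog}(n)$. For $r,s,r',s'\le D$,
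$$\mathcal C(r,s)\subseteq\mathcal C(r',s')\quad\Longleftrightarrow\quad r\le r'\ \text{ and }\ s\le s'.$$

*Proof.* If $r>r'$, use $\mathrm{PT}_{r,\Lambda}$ and Corollary 2.6(a). If $s>s'$, use Theorem 2.9. The other direction is immediate. ∎

## 3 Technical Overview

### 3.1 High-Level Proof Intuition

Cut the context just before level $V_i$. Alice holds the earlier positions and Bob holds the rest. We show that a few states at the end of the context cannot predict a large parity of the values in $V_i$. The argument descends through the layers in three steps.

**Step 1: Remove the sparse layers.** Guess the selections made by the $m$ observed tokens. Checking the guess is an AND of conditions on individual states. A polynomial approximating this AND replaces the $m$ tokens by about $\sqrt{N_imk}$ tokens one layer lower. After $t$ such steps, the observed tokens are still a small fraction of Bob's.

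**Step 2: Remove one full layer.** For so few tokens, a full layer is a short conversation between Alice and Bob. It remains to bound the correlation with a function of Alice's input times a function of *all* of Bob's earlier states.

**Step 3: Duplicate Bob.** Cauchy–Schwarz removes Alice's function and creates two copies of Bob's block. The product of their targets is a large parity on $V_{i-1}$. By causality, both copies can follow the same prefix, and together they are much smaller than $V_{i-1}$. This is the original situation with one level and one full layer fewer.

Theorem 2.9 uses a different limitation. A full layer returns few bits from each block, and these bits cannot take account of the random shift in rank caused by later records. A sparse layer can complete a selection, but it cannot anticipate the label it will find.

### 3.2 Relationship to Classical Techniques

Step 1 adapts the method of Sherstov [15] and of Bun, Kothari and Thaler [4] for approximating circuits with few gates. The dependence on $2^t$ is inherited from [4]. Step 3 uses the doubling of Babai, Nisan and Szegedy [1]. Our contribution is an induction in which the two steps alternate, although Bob's states carry more bits about Alice than Bob has input bits.

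Theorem 2.7 follows Razborov's route from matrix rigidity to lower bounds for circuits over rectangles, as presented in [5]. It combines the rigidity theorem of [5] with the collapse lemma of [10].

The proof of Theorem 2.9 is a round elimination [13]. Its use of many copies of one block is an information-theoretic version of the decomposition in [7]. Random fluctuations in rank also underlie the lower bounds for selection in randomly ordered streams [6, 12]. In our setting, later blocks additionally hold information about earlier ones.

## 4 Proof of Theorem 2.5: Peeling and Doubling

We use the following fact [3]. There is a constant $C_0\ge1$ such that, for all $N$ and $0<\varepsilon\le\frac13$, some real polynomial of degree at most $C_0\sqrt{N\log(1/\varepsilon)}$ is within $\varepsilon$ of $\mathrm{AND}_N$ on $\{0,1\}^N$.

Put $C_1=40C_0^2$, $C=100C_1$, $\Theta=C_1Hkb$ and $\kappa=Hk+1$.

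### 4.1 The Inductive Statement

Let $0\le i<R$. An *$i$-network* has positions $V_0,\dots,V_i$, followed by a *tail* of at most $N_i/\Gamma$ positions that receive no input. It has $i$ designated summable layers, with at most $t$ sparse layers before, between and after them. It has at most $2n$ positions, so a position and a state together fit in $b$ bits.

Call $U\subseteq V_i$ *dense* if $|U|\ge4^{i+1-R}N_i$. Write $\chi_U=(-1)^{\sum_{v\in U}\mathrm{val}(v)}$.

**Proposition 4.1.** Suppose $\Lambda\ge4\Gamma$. For every $i$-network, every dense $U\subseteq V_i$, and every $[-1,1]$-valued function $F$ of the tail's states in all layers,
$$|\mathbb E[\chi_UF]|\le2^{-2bN_i/\Gamma}.$$

Fix the network and $U$, and write $N=N_i$. Alice owns $V_0,\dots,V_{i-1}$, whose input we denote by $y$. By causality, all her states depend only on $y$. Bob owns the remaining positions, of which there are at most $2N$.

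If $i\ge1$, let $\ell_0$ be the last designated layer. Bob's *view* consists of his input and his states in the layers before $\ell_0$. If $i=0$, let $\ell_0=0$ and let the view be empty.

For $\ell\ge\ell_0$ and real $m\ge1$, define
$$\mathrm{cor}_\ell(m)=\max\Big|\mathbb E\big[\chi_U\cdot A(y)\cdot G(\text{view})\cdot F(h_W^{(0)},\dots,h_W^{(\ell)})\big]\Big|.$$
The maximum is over sets $W$ of at most $m$ of Bob's positions and over functions $A,G,F$ with values in $[-1,1]$. Let $\mathrm{disc}$ be the same maximum with $F=1$.

### 4.2 Peeling a Sparse Layer

**Lemma 4.2 (Certificates).** Fix a sparse layer and a set $W$ of positions. There are at most $2^{\kappa b|W|}$ *certificates* $\omega$, and functions $e_{\omega,j}:\mathcal H\to\{0,1\}$, with the following property. For any incoming states, exactly one $\omega$ satisfies $\prod_je_{\omega,j}(h_j)=1$, and this $\omega$ determines the outgoing states of $W$.

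*Proof.* A certificate lists the incoming state of each $p\in W$. For each indexer of $p$, it also lists a set of $\min(k,p)$ positions in $[p]$, together with their states. These data determine the outgoing states of $W$ and all the listed scores.

The function $e_{\omega,j}$ checks two conditions. First, $h_j$ agrees with every state listed for $j$. Second, for each $p\in W$ with $p\ge j$ and each indexer of $p$ that omits $j$, position $j$ ranks below all the positions listed for that indexer. Scores are pairwise, so both checks depend only on $\omega$ and $h_j$. All checks pass exactly when $\omega$ describes the true states and selections. ∎

**Lemma 4.3 (Peeling).** Let $\ell>\ell_0$, and suppose $m'=\sqrt{\Theta Nm}\le N$. If $\mathrm{cor}_{\ell-1}(m')\le2^{-2bm'}$, then $\mathrm{cor}_\ell(m)\le2^{-2bm}$.

*Proof.* Layer $\ell$ is sparse, so Lemma 4.2 gives
$$F=\sum_\omega F_\omega(h_W^{(0)},\dots,h_W^{(\ell-1)})\prod_je_{\omega,j}(h_j^{(\ell-1)}),$$
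with at most $2^{\kappa bm}$ terms and $|F_\omega|\le1$. In each term, absorb the factors at Alice's positions into $A(y)$.

The remaining product is an AND of at most $2N$ bits. Approximate it to error $\varepsilon=2^{-(\kappa+3)bm}$. Since $\kappa+3\le5Hk$, the degree satisfies
$$d\le C_0\sqrt{10NHkbm}\le m'/2.$$
The polynomial is bounded by $2$ on the cube. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $2(2N+1)^{d/2}\le2^{bd}$. Each character is a sign determined by at most $d$ of Bob's states in layer $\ell-1$.

Also $m'\ge m'^2/N=\Theta m\ge(\kappa+3)m$, and in particular $m+d\le m'$. Therefore
$$\mathrm{cor}_\ell(m)\le2^{\kappa bm}\big(2^{bd}\,\mathrm{cor}_{\ell-1}(m')+\varepsilon\big)\le2^{\kappa bm-bm'}+2^{-3bm}\le2^{-2bm}.\qquad∎$$

### 4.3 Removing a Summable Layer

**Lemma 4.4.** If $i\ge1$, then $\mathrm{cor}_{\ell_0}(m)\le2^{4bm}\,\mathrm{disc}$.

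*Proof.* We give each $p\in W$ a transcript of at most $4b$ bits. For a full layer, it consists of the incoming state $h_p$ and Alice's part of the product (1). Bob checks the first item, and Alice checks the second using the stated $h_p$.

For a summable sparse layer, the transcript also names the position and state of the lowest-ranked selected token, and a count $a$. The owner of that position checks its state. Alice checks that exactly $a$ of her positions rank at or above it, and checks her product over these positions. Bob checks that exactly $\min(k,p)-a$ of his positions in $[p]$ rank at or above it.

In both cases exactly one transcript passes all checks. Together with Bob's view, it determines $h_p^{(\ell_0)}$. Summing over the transcripts for $W$ writes $F$ as at most $2^{4bm}$ products $A'(y)G'(\text{view})$ with $|A'|,|G'|\le1$. ∎

**Lemma 4.5 (Doubling).** Suppose $i\ge1$ and Proposition 4.1 holds for $i-1$. Then $\mathrm{disc}\le2^{-|U|/16}$.

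*Proof.* Let $x,x'$ be independent inputs to $V_i$. Write $G_x(y)$ for the value of $G$ on input $(y,x)$. Let $U'\subseteq V_{i-1}$ consist of the children of the nodes $v\in U$ with $x_v\ne x'_v$. The definition of $\mathrm{val}$ gives $\chi_U(y,x)\chi_U(y,x')=\chi_{U'}(y)$. By Cauchy–Schwarz,
$$\big|\mathbb E[\chi_UAG]\big|^2\le\mathbb E_y\big(\mathbb E_x[\chi_UG_x]\big)^2=\mathbb E_{x,x'}\,\mathbb E_y\big[\chi_{U'}G_xG_{x'}\big].$$
By Hoeffding's inequality, $x$ and $x'$ differ on at least a quarter of $U$, except with probability $e^{-|U|/8}$. When they do, $U'$ is dense.

Fix such a pair. Keep only the layers before $\ell_0$, and append two copies of Bob's block to Alice's positions. Hard-wire $x$ into the first copy and $x'$ into the second.

Make the second copy ignore the first. In full layers, the first copy contributes the monoid identity to it. In sparse layers, it scores the first copy below all other positions. Alice has at least $k$ positions, so it never selects the first copy. Each copy now has exactly the states it would have alone.

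This is an $(i-1)$-network, because its tail has at most $4N\le N_{i-1}/\Gamma$ positions. The product $G_xG_{x'}$ is a function of the tail's states. By induction, the inner expectation is at most $2^{-8N}$. Thus
$$\mathrm{disc}^2\le e^{-|U|/8}+2^{-8N}\le2e^{-|U|/8}\le2^{-|U|/8},$$
where the last step uses $|U|\ge4^{1-R}\Lambda\ge100$. ∎

### 4.4 Completing the Proof

*Proof of Proposition 4.1.* We use induction on $i$. Set $m_0=N/\Gamma$ and $m_{j+1}=\sqrt{\Theta Nm_j}$. This sequence increases, and
$$m_t=N\,\Theta^{1-2^{-t}}\,\Gamma^{-2^{-t}}\le\frac{N}{100\cdot4^R\,b}\le\frac{|U|}{100b}.$$
Let $a\le t$ be the number of layers after $\ell_0$.

If $i=0$, any $m_a$ input states miss some bit of $U$, so $\mathrm{cor}_0(m_a)=0$. If $i\ge1$, Lemmas 4.4 and 4.5 give
$$\mathrm{cor}_{\ell_0}(m_a)\le2^{4bm_a-|U|/16}\le2^{-2bm_a}.$$
In either case, $a$ applications of Lemma 4.3 give $\mathrm{cor}_{\ell_0+a}(m_0)\le2^{-2bm_0}$. Take $W$ to be the tail. ∎

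*Proof of Theorem 2.5.* Append identity full layers until there are $R-1$ designated layers, and fix the bit at the root. There are at most $2^{TB}$ possible chains of thought $w$. Hard-wiring $w$ gives an $(R-1)$-network whose tail has $T+1\le\Lambda/\Gamma$ positions.

Let $F_w$ be the sign of its output if its final states generate $w$, and $0$ otherwise. This is a function of the tail's states. By causality, exactly one $w$ is consistent with each input, so $(-1)^g=\sum_wF_w$. Proposition 4.1 with $U=V_{R-1}$ bounds the correlation with $\mathrm{PT}_{R,\Lambda}$ by
$$2^{TB-2b\Lambda/\Gamma}\le2^{-\Lambda/\Gamma}.\qquad∎$$

## 5 Proof of Theorem 2.7: Freezing and Rigidity

The following two results are used only in this section.

- **Rigidity** [5, Theorem 1.1]. For $M\ge100$, every matrix over $\mathbb F_3$ of rank at most $2^{\sqrt M}$ differs from $((-1)^{x\cdot y})_{x,y\in\{0,1\}^M}$ in more than a $1/512$ fraction of its entries.
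- **Collapse** [10, Lemma 5.2]. Put $w=H(k+\lceil10\log(nH)\rceil)$. Fix some of the input bits. Apply to the others a random restriction with survival probability $q=160^{-t}w^{-(t-1)}$. Except with probability $tn^{-19}$, every state after $t$ sparse layers has decision-tree depth at most $w$. (The proof in [10] does not depend on which positions are fixed.)

Suppose that $(C'Hkb)^{t+1}<\Lambda^{1/4}$, and put $M=\lfloor\sqrt\Lambda\rfloor$. Pad both sparse runs to length $t$. Bob owns the last $M$ nodes of $V_1$, with input $x$, and also the root. Alice owns the rest. Fix the root bit and Alice's bits in $V_1$ so that the accuracy does not decrease.

**Freezing Bob.** Fix $x$, and regard a state entering the full layer as a function of the leaves. A random restriction multiplies its average sensitivity by $q$ in expectation. By the collapse lemma, its average sensitivity is therefore at most
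$$(w+1)/q\le2(160w)^t\le\Lambda^{1/4},$$
for sufficiently large $C'$.

Choose a uniform assignment to the leaves, and one uniform child of each of Bob's $M$ nodes. For $y\in\{0,1\}^M$, flip the chosen children indicated by $y$. As a matrix indexed by $(x,y)$, the sign of the target is $(-1)^{x\cdot y}$ times a sign depending only on $x$.

Perform the flips one at a time. Each intermediate assignment is uniform and independent of the chosen children. Hence the probability that any of Bob's states entering the full layer changes is at most $(M+1)\Lambda^{1/4}/\Lambda=o(1)$. Replace these states by their values at $y=0$, at a cost of $o(1)$ in accuracy. They now depend only on $x$, while Alice's states depend only on $y$.

**Bounding the rank.** By the transcripts in Lemma 4.4, every indicator $\mathbf 1[h_p=\sigma]$ after the full layer is a matrix of rank at most $2^{2b}$ over $\mathbb F_3$.

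For each later layer, Lemma 4.2 writes such an indicator as a sum of at most $2^{\kappa b}$ products $\prod_je_j$. Following Razborov and Smolensky [14], replace each product by
$$\prod_{a=1}^{3\kappa b}\Big(1-\Big(\sum_j\alpha_{a,j}(1-e_j)\Big)^2\Big),$$
with independent uniform $\alpha_{a,j}\in\mathbb F_3$. On a given input, each replacement errs with probability at most $3^{-3\kappa b}$. There are at most $tn2^{\kappa b}$ replacements, so the total error is $o(1)$.

Suppose the matrices representing the incoming indicators have rank at most $\varrho$, where $\varrho\ge2^b$. Each inner sum has rank at most $n2^B\varrho$, and rank is submultiplicative under entrywise products. The outgoing matrices therefore have log-rank at most
$$\kappa b+6\kappa b(b+\log\varrho)\le13\kappa b\log\varrho.$$
So the matrix representing the output sign has log-rank at most $3b(13\kappa b)^t\le\sqrt M$.

Fix the random choices so that this matrix errs on at most a $0.001+o(1)<1/512$ fraction of the entries. Changing the signs of rows preserves rank, so this contradicts rigidity. ∎

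## 6 Proof of Theorem 2.9: Round Elimination with Caches

We write $\mathrm{TV}$ for total variation distance. We use Pinsker's inequality in the form $\mathrm{TV}^2\le\mathrm{KL}/2$, with divergence measured in bits.

### 6.1 Cache Protocols

A *problem* consists of random data $Z$ divided into consecutive blocks, a finite query set $Q$, and an answer $\mathrm{Ans}(Z,q)$. A *protocol with advice $\Delta$* has three ingredients.

- There is a public random variable $E$ with $I(E;Z)\le\Delta$. The query $q$ is public, uniform and independent of $(Z,E)$.
- Each block has a *cache*, which is a function of that block and the earlier blocks.
- In each round, every block broadcasts a fixed-length string determined by its cache, $q$, $E$ and the previous rounds. The *size* of the round is the total length of these strings.

The output is a function of $q$, $E$ and the broadcasts.

Write $Z=(Y,X)$, where $X$ consists of one or more final blocks. A *reduction* to a problem $(Y,Q',\mathrm{Ans}')$ consists of a partition of $Q$ into $f$ equal classes, and maps $\rho_Z:Q\to Q'\cup\{\bot\}$ such that
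$$\mathrm{Ans}(Z,q)=\mathrm{Ans}'(Y,\rho_Z(q))\quad\text{whenever }\rho_Z(q)\ne\bot.$$
Let $a$ be the class of $q$, and let $\tilde q$ be a fresh uniform member of that class. Define
$$\gamma=\Pr[\rho_Z(q)=\rho_Z(\tilde q)\ne\bot],\qquad\eta=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\rho_Z(q)\mid Y,E,a),\ \mathrm{Unif}(Q')\big).$$

**Lemma 6.1 (Elimination).** Suppose the first round has size $\beta$, and that $\rho_Z$ and the caches of $X$ can be described in $W$ bits. For every integer $K\ge1$, there is a protocol for the new problem that omits the first round, keeps the remaining caches, and enlarges no other round. Its advice is at most
$$\Delta+\beta|Q|/f+KW,$$
and its success probability is smaller by at most $\eta+\sqrt{\gamma|Q'|/K}$.

*Proof.* Sample $(Y,E)$ and a uniform class $a$. Draw $X^1,\dots,X^K$ independently from the law of $X$ given $(Y,E)$. The new public variable consists of:

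- $E$, $a$ and fresh public coins;
- the first-round broadcasts of the blocks of $Y$, for every query in class $a$;
- the $W$-bit description for each $(Y,X^j)$.

The listed broadcasts do not depend on $j$, because caches do not depend on later blocks. The advice bound follows by counting bits.

On query $q'$, the parties use the coins to choose a uniform pair $(q,j)$ with $q$ in class $a$ and $\rho_{(Y,X^j)}(q)=q'$. If there is no such pair, they give up. Otherwise they simulate the old protocol on data $(Y,X^j)$ and query $q$. Its first round is already public, and everyone can compute all broadcasts of $X^j$.

Let $P_j$ be the law of $\rho_{(Y,X^j)}(q)$ for uniform $q$ in class $a$, and put $P=\frac1K\sum_jP_j$. Drawing $q'$ from $P$ and then choosing a uniform preimage makes $(q,j)$ uniform. In that experiment, $(Y,X^j,E,q)$ has its original law. So the loss in success probability is at most
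$$\mathbb E\,\mathrm{TV}(P,\mathrm{Unif}(Q'))=\mathbb E\sum_{q'\in Q'}\big(1/|Q'|-P(q')\big)_+.$$
Given $(Y,E,a)$, the $P_j$ are independent with mean $\bar P=\mathrm{law}(\rho_Z(q)\mid Y,E,a)$. Moreover, $\mathbb E\sum_{q'\in Q'}P_j(q')^2=\gamma$. Cauchy–Schwarz gives
$$\mathbb E\sum_{q'\in Q'}|P(q')-\bar P(q')|\le\sqrt{\gamma|Q'|/K},$$
and the lemma follows. ∎

### 6.2 From a Transformer to a Protocol

Set $e_0=2$, $e_j=4e_{j-1}+14$ and $J=e_D+4$. For an integer $\lambda$, define
$$\nu_s=\lambda,\qquad M_i=\nu_i^J,\qquad\nu_{i-1}=M_i^2.$$
Choose the largest $\lambda$ with $M_1\le k$, so that $\lambda=k^{\Omega(1)}$. Put $\mathcal T_i=\prod_{j>i}[M_j]$. Downward induction on $i$ gives $\lambda|\mathcal T_i|\le\nu_i$. For small $c$ and large $k$, we have $\lambda\ge8$ and $2s(D+1)LHb\le\lambda$.

Divide stage $i$ into $D+1$ blocks. Reading from its end, they contain $m_D,m_{D-1},\dots,m_1$ records of every list, and then all remaining records, where
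$$m_j=M_i\,\nu_i^{-2e_{j-1}-6}.$$
The remaining records make up at least half of each list.

We regard the keys as uniform reals in $[0,1]$ that the tokens round to $k^3$ values. Sorting by the real keys changes the answer only if a visited list has a tie after rounding. This has probability at most $s/k$.

The cache of a block consists of its states in layers $0,\dots,L-1$. Blank tokens have fixed states. The parties follow the state of the query token through the layers as follows.

- A full layer takes one *light* round, of size at most $\lambda$. Each block announces its part of the product (1).
- A sparse layer takes one *heavy* round, of size at most $k\lambda$. For each indexer, each block announces its best $k$ positions (or all of them, if it has fewer) and their states in **all** layers.
- A reuse layer takes no round, since the states it reads have already been announced.

After inserting empty rounds, the protocol has $s$ groups of $D$ light rounds, separated by $s-1$ heavy rounds. The states of one record, together with a rank or a label, occupy at most $\lambda$ bits.

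Let $\Pi(i,M)$ be the problem whose data are stages $s,\dots,i+1$ and the first $M$ records of each list in stage $i$. Its query is $(u,r,\tau)\in[U_i]\times[M]\times\mathcal T_i$. Its answer is found by selecting rank $r$ in list $u$ and continuing with the ranks $\tau$. We begin with $\Pi(1,M_1)$ and no advice.

### 6.3 Eliminating the Rounds

Write $\nu=\nu_i$ and $U=U_i$.

**Lemma 6.2 (Light round).** Let $1\le j\le D$ and $M=M_i-\sum_{j'>j}m_{j'}$. Suppose a protocol for $\Pi(i,M)$ has advice $\Delta\le UM_i\nu^{-e_j}$ and begins with a light round. Removing this round gives a protocol for $\Pi(i,M-m_j)$ with advice at most $UM_i\nu^{-e_{j-1}}$. The loss in success probability is at most $5/\nu$.

*Proof.* Put $e=e_{j-1}$, $m=m_j$, $f=\nu^{e+2}$ and $K=f\nu^2$. The numbers $M_i$ and $m_{j'}$ are all powers of $\nu$ that are at least $f$, so $f$ divides $M$. Classify the queries by $r\bmod f$.

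Call the last $m$ records of each list *new* and the others *old*. If the selected record is old, $\rho_Z$ replaces $r$ by its rank among the old records. Otherwise $\rho_Z$ returns $\bot$. The ranks of the new records determine this map, so $W\le Um\lambda$. The map is injective away from $\bot$, so $\gamma\le f/|Q|$ and $\sqrt{\gamma|Q'|/K}\le1/\nu$. The new advice is at most
$$\Delta+UM_i\nu/f+KUm\nu\le3UM_i\nu^{-e-1}\le UM_i\nu^{-e}.$$

It remains to show that $\eta\le4/\nu$. Choose a uniform old record of stage $i$. Let $\mu$ be the law, given $(Y,E)$, of its rank in its whole list modulo $f$. Given $(Y,E,a)$, each reduced query naming this record has probability $f\mu(a)/|Q|$. Since $|Q'|=(1-m/M)|Q|$,
$$\eta=\mathbb E\big(1-(1-m/M)f\mu(a)\big)_+\le m/M+\mathbb E\,\mathrm{TV}(\mu,\mathrm{Unif}(\mathbb Z_f)).\tag{2}$$

Divide $[0,1]$ into $G=m/(f\nu)^2=M_i\nu^{2-e_j}$ equal cells. Reveal the cell of every new key, and call this information $\Sigma$. By convexity, this can only increase the last term of (2). Given $(Y,\Sigma)$, the unknown part of the rank is the number of new keys below the chosen key in its own list and cell.

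*The advice has little effect on a typical cell.* Given $(Y,\Sigma)$, the new keys in different list–cell pairs $(u,g)$ are independent. Their conditional mutual informations with $E$ therefore sum to at most $\Delta$. Let $d_{u,g}$ be the TV distance by which revealing $E$ changes their law. Pinsker's inequality gives $\mathbb E\sum d_{u,g}^2\le\Delta/2$.

Let $w_{u,g}$ be the fraction of the old keys of list $u$ that lie in cell $g$. Then $\mathbb E\sum_gw_{u,g}^2\le1/G+1/(M-m)\le2/G$. By Cauchy–Schwarz, the expected change at the chosen record's cell is
$$\frac1U\,\mathbb E\sum_{u,g}w_{u,g}d_{u,g}\le\sqrt{\frac{\Delta}{UG}}\le\frac1\nu.$$

*Without advice, the rank is nearly uniform modulo $f$.* The unknown count has law $\mathrm{Bin}(h,\theta)$. Here $h\sim\mathrm{Bin}(m,1/G)$ is the number of new keys in the cell, and $\theta$ is the relative position of the chosen key in the cell. The variable $\theta$ is uniform on $[0,1]$ and independent of $h$.

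A standard binomial estimate bounds the largest atom by $((h+1)\theta(1-\theta))^{-1/2}$. By unimodality, the largest atom equals the TV distance between the law and its shift by one. Averaging the shifts by $0,\dots,f-1$ gives the uniform law modulo $f$. So the expected distance from that law is at most
$$\frac f2\;\mathbb E\big[(h+1)^{-1/2}\big]\;\mathbb E\big[(\theta(1-\theta))^{-1/2}\big]\le\frac{\pi f}{2}\sqrt{\frac Gm}\le\frac2\nu,$$
using $\mathbb E[1/(h+1)]\le G/m$.

Finally $m/M\le1/\nu$, so (2) gives $\eta\le4/\nu$. ∎

**Lemma 6.3 (End of a stage).** Let $M_i/2\le M\le M_i$, and consider a protocol for $\Pi(i,M)$ with advice $\Delta\le UM_i\nu^{-2}$.

(a) If $i=s$ and no rounds remain, its success probability is at most $\frac12+1/\lambda$.

(b) If $i<s$ and its first round is heavy, removing that round gives a protocol for $\Pi(i+1,M_{i+1})$ with advice at most $\lambda^4U_{i+1}$. The loss is at most $2/\lambda$.

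*Proof.* Arrange the labels of each list in order of key. These $UM$ labels are independent, uniform and independent of $Y$. By Pinsker's and Jensen's inequalities, their laws given $(Y,E)$ have average distance at most $\sqrt{\Delta/(2UM)}\le1/\nu$ from uniform. This proves (a).

For (b), let $X$ be all that remains of stage $i$, and use a single class. Map $(u,r,\tau)$ to $(\text{selected label},\tau)$. The preceding estimate gives $\eta\le1/\nu$. We have $W\le UM\lambda$ and
$$\gamma|Q'|\le U_{i+1}\Big(\frac1{UM}+\frac1{U_{i+1}}\Big)\le\frac{2U_{i+1}}{UM}.$$
Take $K=\lceil2\lambda^2U_{i+1}/(UM)\rceil$. Then Lemma 6.1 loses at most $2/\lambda$.

For the advice, $\Delta\le U_{i+1}$ and $KW\le3\lambda^3U_{i+1}$. Also $\beta|Q|\le kUM_i\nu\le k^3U=U_{i+1}$. The sum is at most $\lambda^4U_{i+1}$. ∎

*Proof of Theorem 2.9(b).* We enter each stage with advice at most $\lambda^4U_i\le U_iM_i\nu_i^{-e_D}$. Apply Lemma 6.2 for $j=D,\dots,1$, and then Lemma 6.3. Adding the losses over all stages bounds the original accuracy by
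$$\frac12+\frac{5s(D+1)}\lambda+\frac sk\le\frac12+k^{-c}.\qquad∎$$

## 7 Discussion and Open Problems

At bounded depth and sufficiently small polynomial sparsity, a causal hybrid loses expressive power when it gives up either one full layer or one indexing layer. Three questions remain.

1. **The price of later full layers.** Does Theorem 2.7 extend to $R\ge3$? Its freezing step fails there, because after one full layer Bob's states can depend on every bit that Alice holds.

2. **Linear and sparse layers together.** Our model counts a linear-attention layer as full. Prefix sums and sparse lookups together evaluate parity trees, so separating that combination from full attention requires a different function.

3. **Order of the layers.** Corollary 2.10 compares layer counts. Does one schedule simulate another only when it contains it as a subsequence?

## Appendix A: Proofs of Upper Bounds

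*Proof of Proposition 2.4.* We use one primitive. Suppose each position $j$ holds a bit and has a fixed destination $d(j)\ge j$, or $d(j)=0$ if it has nothing to send. At position $p$, use the logits $-\zeta(p-d(j))^2$, where $\zeta=O(\log n)$ is sufficiently large. These are dot products in dimension three.

Up to inverse-polynomial error, softmax averages the bits sent to $p$. The number of senders is known, so the position-wise update recovers their sum and its parity. If there are at most $k$ senders, a Top-$k$ indexer with the same scores selects all of them, so a summable sparse layer also works.

For stage $i$, one full layer sends the values in $V_{i-1}$ to their parents. Alternatively, $\lceil\log_k\Lambda\rceil$ sparse layers combine the values of siblings in groups of at most $k$. Each partial parity is stored at the last position of its group, and the final layer sends to the parent. Every parent other than the root then multiplies the parity by its own bit. ∎

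*Proof of Theorem 2.9(a).* Number the lists of all stages consecutively. Embed the record at position $j$ with its list number $u_j$, the square $u_j^2$, and the sort value $\xi_j=n\cdot\mathrm{key}_j+j$. The sort values are distinct integers in $[1,\Xi]$, where $\Xi=n(k^3+1)$.

In layer $i$, the query token holds the current list number $u$, its square, and $r=r_i$. Its indexer uses the scores
$$\begin{cases}4\Xi\,(k-r-j+\tfrac12)&\text{for the blank at position }j,\\ -\xi_j-2\Xi\,(u-u_j)^2&\text{for the record at position }j,\\ -2\Xi&\text{for the query token itself.}\end{cases}$$
Each score is a dot product with $(1,r,u,u^2)$. Exactly $k-r$ blanks have positive scores. The records of list $u$ have scores in $[-\Xi,-1]$, and every other score is at most $-2\Xi$. The indexer therefore selects $k-r$ blanks and the $r$ smallest records of list $u$.

Let the attention logits be $-\zeta$ times these scores, with $\zeta=O(\log n)$ sufficiently large. Among the selected positions, softmax concentrates on the record of rank $r$. Its value vector holds the next list number and its square, or the answer bit if $i=s$. Rounding recovers these exactly. ∎

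## References

1. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
2. Y. Bai et al. IndexCache: Accelerating sparse attention via cross-layer index reuse. arXiv:2603.12201.
3. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
4. M. Bun, R. Kothari, J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. arXiv:1809.02254.
5. Y. Cao, H. Qi, H. Wang. Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh–Hadamard rigidity. arXiv:2612.21418.
6. A. Chakrabarti, T. S. Jayram, M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. *SODA*, 2008.
7. L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
8. DeepSeek-AI. DeepSeek-V3.2 technical report, 2025.
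9. J. De Schouwer, H. Sáez de Ocáriz Borde, X. Dong. k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS. arXiv:2604.03815.
10. Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147.
11. Y. Eitan, G. Yehudai, H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250.
12. S. Guha, A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*, 2009.
13. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
14. R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
15. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
16. X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.
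17. P. Yu, H. Jiang, Z. Bao, Q. Li. InfoFlow: A framework for multi-layer Transformer analysis. arXiv:2605.17930.
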